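## ON CONVERGENCE OF THE KIEFER-WOLFOWITZ PROCEDURE ON BELL-SHAPED SURFACES

Claude

*Autonomous unpublished manuscript*

**1. Summary.** Call a regression surface a *bell* if it is positive, vanishes at infinity, has bounded continuous second derivatives and has only one stationary point. We ask whether the Kiefer-Wolfowitz procedure must find the top of a bell when its gains $an^{-\alpha}$, $cn^{-\gamma}$ satisfy the classical summability conditions. In two or more dimensions, with errors required only to have mean zero and bounded variance, the answer is yes if and only if $3\alpha>2+2\gamma$. For the remaining exponents, normal errors of nearly constant variance can carry the procedure down a slightly rippled copy of $\exp\{-\|x\|^2\}$ and out to infinity. For independent, identically distributed, nondegenerate errors with mean zero and a finite fourth moment, convergence holds for these exponents too.

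**2. Introduction and preliminaries.** Let $f$ be a real function on $R^p$ with gradient $D$ and Hessian $H$, and let $u_1,\dots,u_p$ be the coordinate vectors. An observation at $x$ consists of $f(x)$ plus an error and is written $Y(x)$. The Kiefer-Wolfowitz (KW) procedure [7] starts from any $X_1$ and continues by

$$(1)\quad X_{n+1}=X_n+a_n\sum_{j=1}^p u_j(2c_n)^{-1}[Y(X_n+c_nu_j)-Y(X_n-c_nu_j)].$$

Let $Z_{nj}^{\pm}$ be the errors in (1), and let $\mathcal F_n$ be the $\sigma$-field generated by $X_1$ and the errors of the earlier steps. The letter $K$ stands for nonrandom constants which may change from line to line. Our conditions are:

- (a) $f$ is twice continuously differentiable and $\|H(x)\|\le\Lambda<\infty$ for all $x$;
- (b) $f>0$, and $f(x)\to0$ as $\|x\|\to\infty$;
- (c) $D$ vanishes at only one point $\theta$, which is therefore the maximum of $f$;
- (d) $E\{Z_{nj}^\pm\mid\mathcal F_n\}=0$ and $E\{(Z_{nj}^\pm)^2\mid\mathcal F_n\}\le K$;
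- (e) $a_n=an^{-\alpha}$ and $c_n=cn^{-\gamma}$, with $a,c>0$, $\alpha\le1$, $\alpha+\gamma>1$ and $\alpha-\gamma>\frac12$.

The three inequalities on the exponents say that $\sum a_n=\infty$, $\sum a_nc_n<\infty$ and $\sum(a_n/c_n)^2<\infty$.

Venter [14] proved, under more general conditions, that almost surely (a.s.) either $X_n\to\theta$ or $\|X_n\|\to\infty$. We call the second event *escape*. He suspected that escape is possible for $p>1$, but his example of it had unbounded second derivatives. He excluded escape when $\|x\|\,\|D(x)\|$ stays away from zero at infinity. Since bells such as $\exp\{-\|x\|^2\}$ lack this property, he treated them by assuming that $(x-\theta,D(x))\le0$ for all large $x$.

Our question is whether the bell shape is enough by itself. It looks as though it should be. The sets $\{f\ge y\}$, $y>0$, are compact, every path of steepest ascent leads to $\theta$, and the perturbations of steepest ascent in (1) form a convergent series. An escaping sequence would have to travel an infinite distance while descending to the infimum of the function it is meant to maximize.

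The later work known to us does not decide the question. For stochastic gradient methods, Patel, Zhang and Tian [11] obtain an alternative like Venter's under weak assumptions, leaving divergence possible. Mertikopoulos et al. [10] prove boundedness, but exclude surfaces which flatten out at infinity. Fournier, Monmarché and Tardif [6] show that simulated annealing can escape from a slowly growing potential, but there the noise has infinite total variance.

The closest work is that of Dereich and Kassing [5]. They prove that *bounded* stochastic gradient sequences converge under a Łojasiewicz inequality, a moment condition, and a condition which for noise of order $n^\gamma$ reads $3\alpha>2+2\gamma$. In [4] they give a diffusion at the boundary exponent which circles for ever. Our Theorem 1 shows, by an estimate of path length in the same spirit, that their inequality prevents escape from a bell. Theorem 2 shows that it is necessary for this. Theorem 3 shows that it can be dropped for identically distributed errors with four moments.

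Put $b_n=a_n/c_n$ and $\zeta_n=\frac12\sum_ju_j(Z_{nj}^+-Z_{nj}^-)$. By (a), the recursion has the form

$$(2)\quad X_{n+1}=X_n+a_n\{D(X_n)+L_n\}+b_n\zeta_n,\qquad\|L_n\|\le Kc_n,$$

where $L_n$ is a function of $n$ and $X_n$. Both $\sum a_nL_n$ and $\sum b_n\zeta_n$ converge a.s. Write

$$\tau_n=na_n,\qquad T_n=a_n/c_n^2,\qquad e_n=c_n+(a_nn^{1/2}+b_nn^{1/4})\log n.$$

Then $b_n^2=a_nT_n$. As $0<\alpha-2\gamma<1$, the sequence $T_n$ decreases and $T_{2n}\ge\frac12T_n$. From (e) we also get $2\alpha>\frac32$ and $2\alpha-\gamma=\frac12(\alpha+\gamma)+\frac32(\alpha-\gamma)>\frac54$. Hence we can fix $\delta>0$ with

$$(3)\quad\tau_n(e_n+T_n)=O(n^{-4\delta}).$$

The dividing line in our results comes from

$$(4)\quad\tau_n^2T_n=a^3c^{-2}n^{2+2\gamma-3\alpha}.$$

Since $0\le f(x-D(x)/\Lambda)\le f(x)-\|D(x)\|^2/(2\Lambda)$, we have $\|D\|^2\le2\Lambda f$. In particular $D$ is bounded. Fix a smooth $\chi$ with $0\le\chi'\le1$, $\chi(s)=s$ for $s\le1$ and $\chi(s)=2$ for $s\ge3$. For $h>0$ put $f_h=h\chi(f/h)$. The Hessian of $f_h$ is $\chi'H+h^{-1}\chi''DD^{\top}$. Its second term vanishes unless $f\le3h$, so this Hessian is bounded uniformly in $h$. Now apply Taylor's theorem to (2), using

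$$(D,D+L_n)\ge\tfrac12\|D\|^2-\tfrac12\|L_n\|^2,\qquad E\{\|X_{n+1}-X_n\|^2\mid\mathcal F_n\}\le Kb_n^2.$$

With $K_1$ independent of $h$, and $I$ denoting an indicator, this gives

$$(5)\quad E\{f_h(X_{n+1})\mid\mathcal F_n\}\ge f_h(X_n)+\tfrac12a_n\|D(X_n)\|^2I\{f(X_n)\le h\}-K_1(a_nc_n^2+b_n^2).$$

For bells, Venter's alternative follows at once. Taking $h=\max f$ shows that a.s. $f(X_n)$ converges and $\sum a_n\|D(X_n)\|^2<\infty$. If the limit is zero, the sequence escapes. Otherwise it is bounded and has a subsequence along which $D\to0$. The limit is then $f(\theta)$, and $X_n\to\theta$. Thus to prove convergence we need only exclude escape.

**3. Main results.**

**THEOREM 1.** *If* (a)–(e) *hold and $3\alpha>2+2\gamma$, then $X_n\to\theta$ a.s.*

**PROOF.** Let $\mathcal E$ be the event of escape and put

$$R_m=K_1\sum_{n\ge m}(a_nc_n^2+b_n^2)\le K\tau_m(c_m^2+T_m).$$

First take $h=R_m$ in (5). If $f(X_m)\ge3R_m$, then $f_h(X_m)=2h$, so that $E\{2h-f_h(X_n)\mid\mathcal F_m\}\le h$ for $n\ge m$. The variable $2h-f_h(X_n)$ is nonnegative and tends to $2h$ on $\mathcal E$. By Fatou's lemma,

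$$P(\mathcal E\mid\mathcal F_m)\le\tfrac12\quad\text{on }\{f(X_m)\ge3R_m\}.$$

But $P(\mathcal E\mid\mathcal F_m)\to1$ a.s. on $\mathcal E$. Hence, a.s. on $\mathcal E$, the indicator $I_n=I\{f(X_n)<3R_n\}$ equals one for all large $n$.

Next take $h=3R_m$. Summing (5) gives $E\sum_{n\ge m}a_n\|D(X_n)\|^2I_n\le14R_m$. By Schwarz's inequality,

$$E\sum_{n=m}^{2m-1}a_n\|D(X_n)\|I_n\le(14\tau_mR_m)^{1/2}\le K(\tau_mc_m+\tau_mT_m^{1/2}).$$

By (3) and (4) the right side is summable over $m=1,2,4,\dots$. So $\sum a_n\|D(X_n)\|<\infty$ a.s. on $\mathcal E$. Then (2) shows that $X_n$ has a finite limit a.s. on $\mathcal E$, and therefore $P(\mathcal E)=0$. ∎

For the converse let $p\ge2$. Write $x_1,x_2$ for the first two coordinates of $x$, and put

$$r=\|x\|,\qquad\rho=e^{r^2/2},\qquad z=x_1+ix_2,\qquad w=ze^{i\rho}(1+r^2)^{-1/2}.$$

Define the real analytic functions

$$(6)\quad f(x)=e^{-r^2}\Big\{1+\epsilon\,\frac{\operatorname{Im}w}{1+r^2}\Big\},\qquad\sigma^2(x)=1-\epsilon\operatorname{Re}w.$$

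This is a normal bell with a fine spiral ripple. The variance is slightly smaller on those flanks of the ripple where the gradient points outward. The idea that a variance out of phase with a periodic potential produces transport is due to Büttiker [1] and Landauer [9]. We establish the effect here with a perturbed test function, as in [8].

**THEOREM 2.** *Let $p\ge2$. There is an $\epsilon_0>0$ such that, for $0<\epsilon\le\epsilon_0$, the function $f$ in* (6) *satisfies* (a)–(c) *and the following holds. Suppose that, given $\mathcal F_n$, the errors of step $n$ are independent and normal, with mean zero and variance $\sigma^2(x)$ at the point $x$ of observation. If* (e) *holds and $3\alpha\le2+2\gamma$, then from every starting point there is positive probability that*

$$\|X_n\|^2=2(1-\alpha)\log n+O(1)\to\infty.$$

**PROOF.** Take $\epsilon\le\frac14$. Condition (b) is clear. The derivatives of order $k\le2$ of $f-e^{-r^2}$ are bounded by $K\epsilon\{\rho(1+r)\}^{k-2}$, with $K$ independent of $\epsilon$. This gives (a). It also shows that for small $\epsilon$ the function $f$ is strictly concave on $r\le\frac12$, so it has at most one stationary point there.

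Differentiating along the rotation $z\mapsto ze^{i\phi}$ shows that $\operatorname{Re}w=0$ at any stationary point. Put $A(r)=r(1+r^2)^{-3/2}$, so that $|A'|\le1$ and $2rA\le1$. Where $\operatorname{Re}w=0$ and $r>\frac12$,

$$e^{r^2}\,\partial f/\partial r=-2r+\epsilon(A'-2rA)\operatorname{Im}(ze^{i\rho}/r)\le-2r+2\epsilon<0.$$

Thus there is no stationary point with $r>\frac12$, and (c) holds. From now on $\epsilon$ is fixed.

Write $C=\operatorname{Re}w$ and $\omega=\rho r=\|\nabla\rho\|$. For $r\ge1$,

$$(7)\quad D(x)=\epsilon\rho^{-1}(1+r^2)^{-1}Cx+O(r\rho^{-2}).$$

On the same region define $\Phi=\omega^{-2}(C+\frac18\epsilon\operatorname{Re}w^2)$. Its derivatives of order $k\le3$ are $O(\omega^{k-2})$. In its Laplacian, the only terms which do not vanish at infinity are those in which both derivatives fall on $e^{i\rho}$ or $e^{2i\rho}$ and produce the factor $\omega^2$. Hence

$$(8)\quad\nabla^2\Phi=-C-\tfrac12\epsilon\operatorname{Re}w^2+o(1)\qquad(r\to\infty).$$

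The hypotheses force $\alpha<1$, so $t_n=\sum_{k<n}a_k$ is of exact order $\tau_n$. Put $q(x)=|z|^2/r^2$ and

$$V_n=\rho+4\epsilon\Phi/T_n,\qquad G_n=\{x:\tfrac1{12}\epsilon^2t_n\le\rho\le2\epsilon^2t_n,\ q\ge\tfrac12\}.$$

On $G_n$, the quantity $r^2$ is of exact order $\log n$ and $\omega$ is of exact order $\tau_n(\log n)^{1/2}$. By (3) and (4), uniformly on $G_n$,

$$(9)\quad\omega c_n\to0,\qquad\omega b_n\log^3n\to0,\qquad\omega rT_n\to0,\qquad\omega^2T_n\to\infty.$$

The last relation is where $3\alpha\le2+2\gamma$ is essential. All these estimates remain valid within distance $c_n+Kb_n\log n$ of $G_n$.

We can write $\zeta_{nj}=s_{nj}\eta_{nj}$, where the $\eta_{nj}$ are independent standard normal variables and

$$s_{nj}^2=\tfrac14\{\sigma^2(X_n+c_nu_j)+\sigma^2(X_n-c_nu_j)\}.$$

Start the procedure at a large time $N$ from a point of the nonempty open set

$$(10)\quad\{x:\tfrac16\epsilon^2t_N<\rho<\epsilon^2t_N,\ q>\tfrac34\}.$$

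For $n\ge N$ replace $\eta_{nj}$ by $\eta_{nj}I\{|\eta_{nj}|\le\log n\}$. The probability that this ever alters the sequence tends to zero as $N\to\infty$.

Suppose $X_n=x\in G_n$, and let $y=X_{n+1}-X_n$. Then $\|y\|\le Kb_n\log n$. By (7), (9) and $\nabla\sigma^2=O(\omega)$,

$$E\{y\mid\mathcal F_n\}=a_n\{\epsilon\rho^{-1}r^{-2}Cx+o(1/\omega)\},\qquad E\{yy^\top\mid\mathcal F_n\}=a_nT_n\{\tfrac12\sigma^2(x)\mathrm{Id}+o(1)\}.$$

Again by (9), the gradient of $V_n$ is $\rho x+o(\omega)$, and its Hessian is $4\epsilon T_n^{-1}\{\operatorname{Hess}\Phi+o(1)\}$. Its third derivatives are $O(\omega/T_n)$, so the third order remainder in Taylor's formula is $O(a_n\omega b_n\log^3n)=o(a_n)$. Replacing $V_n$ by $V_{n+1}$ costs $O(n^{-1}\omega^{-2}T_n^{-1})=o(a_n)$. Using (8) and the identity $2C^2-\operatorname{Re}w^2=|w|^2$, we obtain

$$\begin{aligned}E\{V_{n+1}(X_{n+1})-V_n(X_n)\mid\mathcal F_n\}&=a_n\{\epsilon C+\epsilon\sigma^2\nabla^2\Phi+o(1)\}\\&=\tfrac12\epsilon^2a_n\{|w|^2+\epsilon C\operatorname{Re}w^2+o(1)\}.\end{aligned}$$

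Here $|w|^2=q+o(1)$ and $|\epsilon C\operatorname{Re}w^2|\le\frac14|w|^2$. For large $N$ this conditional mean therefore lies between $\frac16\epsilon^2a_n$ and $\epsilon^2a_n$.

Let $\nu$ be the first $n\ge N$ with $X_n\notin G_n$. Since $V_n-\rho=o(1)$ on and near $G_n$, we have, for finite $n$ with $N\le n\le\nu$,

$$(11)\quad\tfrac16\epsilon^2t_n-1\le\rho(X_n)-M_n\le\epsilon^2t_n+1.$$

Here $M_n$ is a martingale stopped at $\nu$, with $M_N=0$ and $|M_{n+1}-M_n|\le Kt_nb_n\log^2n$. Partial summation gives

$$|M_n|\le2t_n\sup_l\Big|\sum_{k=N}^l(M_{k+1}-M_k)/t_k\Big|.$$

As $\sum b_n^2\log^4n<\infty$, Kolmogorov's inequality for martingales shows that $\sup_n|M_n|/t_n\to0$ in probability as $N\to\infty$.

It remains to control $q$. Its gradient is orthogonal to $x$ and is $O(1/r)$, and its Hessian is bounded on $r\ge1$. By (7), the increments of $q(X_n)$ before time $\nu$ have conditional means $O(a_nt_n^{-2}+a_nc_n+b_n^2)$ and conditional variances $O(b_n^2)$. Both bounds are summable. Hence $\sup_{N\le n\le\nu}|q(X_n)-q(X_N)|\to0$ in probability.

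With (11), this shows that a finite $\nu$ would satisfy $X_\nu\in G_\nu$, outside an event of probability tending to zero. So $P(\nu=\infty)\to1$, uniformly over starting points in (10), and the same holds without truncation. Finally, whatever $X_1$ is, the original $X_N$ has an everywhere positive density. It therefore lies in (10) with positive probability. If $X_n\in G_n$ for all $n\ge N$, then $\|X_n\|^2=2\log t_n+O(1)$, which is the assertion. ∎

We turn to errors whose law does not depend on the point of observation. The procedure will be compared with a reversible diffusion. Let $W$ be standard Brownian motion in $R^p$. Put $a(s)=a_{[s]}$ and $b(s)=b_{[s]}$, where $[s]$ is the integer part of $s$. The next lemma uses the weighted $L^2$ method of Gaffney and Davies (see [3]).

**LEMMA.** *Assume* (e). *Let $g\ge0$ be bounded, with bounded continuous first and second derivatives. Let $Q$ be the ball with centre $x$ and radius $e_m$, and suppose $g\ge g_0$ on $Q$. Let*

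$$(12)\quad d\xi=a(s)\nabla g(\xi)\,ds+b(s)\,dW,\qquad m\le s\le2m,$$

*where $\xi(m)$ is uniform on $Q$ and independent of the later increments of $W$. Then for integers $k\in[m,2m]$ and numbers $d,g_1\ge0$,*

$$\big[P\{\|\xi(k)-x\|\le m,\ \operatorname{dist}(\xi(k),Q)\ge d,\ g(\xi(k))\le g_1\}\big]^2\le\Big(\frac m{e_m}\Big)^p\exp\frac{4g_1-2g_0-d^2/\tau_m}{T_m}.$$

**PROOF.** Put $\pi_n=e^{2g/T_n}$, $\lambda=d/(\tau_mT_m)$ and $\psi(y)=\lambda\min\{\operatorname{dist}(y,Q),d\}$. On $[n,n+1]$ the generator of (12) is $u\mapsto\frac12b_n^2\pi_n^{-1}\operatorname{div}(\pi_n\nabla u)$, which is self-adjoint in $L^2(\pi_n\,dy)$. Hence, if $\phi_s$ is the density of $\xi(s)$, the ratio $u=\phi_s/\pi_n$ evolves by the corresponding semigroup. Since $\psi$ is bounded and $\|\nabla\psi\|\le\lambda$ almost everywhere,

$$\frac d{ds}\int u^2e^{2\psi}\pi_n=-b_n^2\int\{\|\nabla u\|^2+2u(\nabla u,\nabla\psi)\}e^{2\psi}\pi_n\le\lambda^2b_n^2\int u^2e^{2\psi}\pi_n.$$

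Also $\pi_{n+1}\ge\pi_n$, because $g\ge0$ and $T_n$ decreases. Therefore $J_n=\int\phi_n^2e^{2\psi}/\pi_n$ satisfies $J_{n+1}\le e^{\lambda^2b_n^2}J_n$. It follows that

$$J_k\le(\operatorname{vol}Q)^{-1}\exp\{\lambda^2\tau_mT_m-2g_0/T_m\}.$$

Write the event in question as $\{\xi(k)\in B\}$. By Schwarz's inequality and $T_k\ge\frac12T_m$, its squared probability is at most

$$J_k\int_Be^{-2\psi}\pi_k\le J_k\,(\operatorname{vol}B)\exp\{4g_1/T_m-2\lambda d\}.$$

Inserting the value of $\lambda$ gives the result. ∎

**THEOREM 3.** *Let* (a)–(c) *and* (e) *hold. Let the $Z_{nj}^\pm$ be independent of each other and of $X_1$, with a common law having mean zero, positive variance and finite fourth moment. Then $X_n\to\theta$ a.s.*

**PROOF.** Multiplying $f$ and the errors by a positive constant, and dividing $a$ by it, leaves (1) unchanged. So assume $E\zeta_{nj}^2=1$.

We apply Skorokhod's embedding [12] to each coordinate, as in Strassen's strong approximation [13]. It allows us to assume that $W$ is independent of $X_1$ and

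$$\zeta_{nj}=W_j(S_{nj})-W_j(S_{n-1,j}).$$

Here $0=S_{0j}\le S_{1j}\le\cdots$ are stopping times of $W_j$. Their increments are independent and identically distributed with mean one, and they have finite variance because $E\zeta_{nj}^4<\infty$. Let $v$ be uniform on the unit ball and independent of $(X_1,W)$. Let $\mathcal G_s$ be generated by $X_1$, $v$ and the path of $W$ up to time $s$.

Fix a large $m$ and put $l=[m^{1/2}\log m]$. The law of the iterated logarithm shows that a.s., for all large $m$, we have $|S_{nj}-n|\le l$ for all $n\le2m$ and all $j$. By the reflection principle and the Borel-Cantelli lemma, we may also assume that $W$ oscillates by at most $Km^{1/4}\log m$ on every subinterval of $[0,3m]$ of length $3l$. Call $m$ *regular* when both statements hold. For regular $m$, partial summation and (2) give

$$(13)\quad\Big\|\sum_{n=m}^{[s]-1}b_n\zeta_n-\int_m^sb\,dW\Big\|\le Ke_m,\qquad\|X_k-X_{k-l}\|\le Ke_m$$

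for all real $s$ and integers $k$ in $[m,2m]$.

We shall compare the procedure with (12) by Girsanov's theorem, as is customary for Langevin algorithms (see [2]). This needs an adapted drift, whereas $X_n$ need not be $\mathcal G_n$-measurable. We therefore delay the drift by $l$ steps. Put $F_n=D(X_n)+L_n$, which is bounded, and

$$F_n'=F_{n-l}\,I\{\max_jS_{n-l,j}\le n\},\qquad x=X_{m-l}\,I\{\max_jS_{m-l,j}\le m\}.$$

Then $F_n'$ is $\mathcal G_n$-measurable and $x$ is $\mathcal G_m$-measurable. Define the adapted process

$$\hat X(s)=x+e_mv+\int_m^sa(t)F'_{[t]}\,dt+\int_m^sb\,dW,\qquad m\le s\le2m.$$

For regular $m$ all these indicators equal one. The partial sums of $F_{n-l}-F_n$ telescope and are $O(l)$, so those of $a_n(F_{n-l}-F_n)$, starting from $n=m$, are $O(la_m)=O(e_m)$. Together with (13) and (a), this gives a constant $K_2$ such that, for regular $m$ and $m\le s\le2m$,

$$(14)\quad\|\hat X(s)-X_{[s]}\|\le K_2e_m,\qquad\|F'_{[s]}-D(\hat X(s))\|\le K_2e_m.$$

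Put $h=h_m=m^{-3\delta}/\tau_m$. By (3),

$$(15)\quad e_m+T_m+\tau_me_m^2=O(m^{-\delta}h).$$

Fix a smooth nondecreasing $\kappa\ge0$ which is constant on $(-\infty,0]$ and has $\kappa(t)=t$ for $t\ge1$. Let

$$g(y)=h\,\kappa\big(6+\{f(y)-f(x)\}/h\big).$$

Then $\nabla g=D$ wherever $f\ge f(x)-5h$. For large $m$, (15) shows that $g\ge5h$ on the ball $Q$ with centre $x$ and radius $e_m$.

Call a path $y(\cdot)$ *exceptional* if, at some integer $k\in[m,2m]$, we have $\|y(k)-x\|\le m$ and one of the following holds:

- (i) $f(y(k))\le f(x)-4h$;
- (ii) $f(y(k))\le f(x)+m^{\delta/2}h$ and $\operatorname{dist}(y(k),Q)\ge m^{-\delta}$.

Apply the lemma with $g_0=5h$. In case (i) take $d=0$ and $g_1=2h$. In case (ii) take $d=m^{-\delta}$ and $g_1=(m^{\delta/2}+6)h$, noting that $d^2/\tau_m=m^\delta h$. In both cases $4g_1-2g_0-d^2/\tau_m\le-2h$ for large $m$. So, uniformly in $x$, the solution of (12) is exceptional with probability at most $m^Ke^{-h/T_m}$.

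Let $\beta(s)=F'_{[s]}-\nabla g(\hat X(s))$ when this vector has norm at most $K_2e_m$, and let $\beta(s)=0$ otherwise. Define $\tilde X$ by

$$d\tilde X=a(s)\{\nabla g(\tilde X)+\beta(s)\}\,ds+b(s)\,dW,\qquad\tilde X(m)=x+e_mv.$$

The process $\beta$ is adapted, and

$$\int_m^{2m}\|a(s)\beta(s)/b(s)\|^2\,ds\le\Gamma_m,\qquad\text{where }\Gamma_m=2K_2^2\tau_me_m^2/T_m.$$

Girsanov's theorem gives a probability $P^*$, equal to $P$ on $\mathcal G_m$, under which the law of $\tilde X$ given $x$ is that of (12). Its density satisfies $E(dP^*/dP)^{-1}\le e^{\Gamma_m}$. By Schwarz's inequality,

$$[P(\tilde X\text{ is exceptional})]^2\le e^{\Gamma_m}P^*(\tilde X\text{ is exceptional})\le m^K\exp\{\Gamma_m-h/T_m\}.$$

By (15), $\Gamma_m=o(h/T_m)$ and $h/T_m\ge m^\delta/K$. These probabilities are therefore summable in $m$. Thus a.s. every large $m$ is regular and has a non-exceptional $\tilde X$.

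Consider such an $m$. By (13)–(15) and the boundedness of $D$, if $m$ is large enough then

$$(16)\quad|f(\hat X(s))-f(X_{[s]})|\le\tfrac12h,\qquad|f(x)-f(X_m)|\le\tfrac12h.$$

Moreover $\|\hat X(s)-x\|\le K\tau_m+o(1)\le m$, since $\sum b_n\zeta_n$ converges.

We claim that $\tilde X=\hat X$ on $[m,2m]$. The two processes agree at time $m$. Suppose they agree up to an integer $k<2m$. Since (i) fails at $k$, (16) gives $f(\hat X(s))>f(x)-5h$ for $k\le s<k+1$. On this interval $\nabla g(\hat X)=D(\hat X)$, so by (14) no truncation occurs in $\beta$. Thus $\hat X$ solves the equation defining $\tilde X$ there. Uniqueness gives agreement up to $k+1$, which proves the claim.

The failure of (i) and (ii) at $k=2m$ now yields, a.s. for all large $m$,

$$(17)\quad f(X_{2m})\ge f(X_m)-5h_m,$$

$$(18)\quad\|X_{2m}-X_m\|\le2m^{-\delta}\quad\text{whenever}\quad f(X_{2m})\le f(X_m)+(m^{\delta/2}-1)h_m.$$

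Suppose the sequence escapes, so that $f(X_n)\to0$. Applying (17) at $m,2m,4m,\dots$ gives, for all large $m$,

$$f(X_m)\le5\sum_{k\ge0}h_{2^km}\le Kh_m.$$

The proviso in (18) then holds for all large $m$. Hence $X_{2^k}$ has a finite limit, which contradicts escape. ∎

**4. Discussion.** 1. The exponents allowed by (e) form a triangle with vertices $(\alpha,\gamma)=(1,0)$, $(1,\frac12)$, $(\frac34,\frac14)$. The line $3\alpha=2+2\gamma$ joins $(1,\frac12)$ to $(\frac45,\frac15)$. Theorem 1 covers every admissible choice with $\alpha=1$, while $\alpha=\frac45$, $\gamma=\frac14$ falls under Theorem 2. One surface and one variance function serve for all the gains in that theorem. The restriction $p\ge2$ is necessary, since Venter [14] showed that escape cannot occur on the line.

2. The example (6) meets all the hypotheses of Venter's theorem, including bounded second derivatives, and so confirms his suspicion that they permit escape. As $\epsilon\to0$, the surface and its first two derivatives tend uniformly to those of $\exp\{-\|x\|^2\}$, and the variance tends uniformly to one. Neither perturbation is harmful alone. Without the ripple in $f$, convergence follows from Venter's condition $(x-\theta,D(x))\le0$. Without the ripple in $\sigma^2$, it follows from Theorem 3.

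3. Condition (c) was not used in excluding escape. If it is dropped from Theorem 1 or Theorem 3, the proofs still show that $\{X_n\}$ is a.s. bounded, whatever the set of stationary points may be.

4. The proofs of Theorems 1 and 2 also apply to the stochastic gradient recursion $X_{n+1}=X_n+a_n\{D(X_n)+\zeta_n\}$ with $a_n=an^{-\alpha}$, $\frac12<\alpha\le1$. One sets $L_n=0$ and $b_n=T_n=a_n$, deletes the terms in $c_n$, and uses $\tau_na_n=O(n^{1-2\alpha})$ in place of (3). In Theorem 2 one takes $\zeta_n$ conditionally normal with covariance $\frac12\sigma^2(X_n)\mathrm{Id}$. Thus for $p\ge2$ this recursion converges on every bell, for all martingale difference errors of bounded conditional variance, exactly when $\alpha>\frac23$.

5. We have treated only power gains. We do not know the weakest moment condition under which Theorem 3 holds. The variance in (6) oscillates increasingly fast at infinity, and we also do not know whether normal errors with a Lipschitz variance can cause escape from a bell.
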